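# Selection of the number of latent variables in the simultaneous estimation and identification of a linear continuous-time dynamic system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares criterion of Aubin-Frankowski, Bensoussan and Qin for estimating and identifying a linear system, when the model is offered an arbitrary, possibly infinite, number of additional latent variables. We prove that every critical point uses only finitely many of them. For outputs of large energy $E$, horizon $T$ and ridge parameter $\alpha$, the largest number used by a global minimum is $(T^2E/\alpha)^{1/3}$, up to universal constants. This number is $O(\log^2E)$ for the global minima whose latent trajectory is bounded polynomially in $E$.

## 1. Introduction

Aubin-Frankowski, Bensoussan and Qin [1] recover both the trajectory and the matrices of a linear system from one input-output pair, by minimizing a penalized least-squares functional. Their motivation is dimension reduction, yet the dimension of the state is chosen beforehand. We ask what happens when it is chosen too large. The functional has no rank penalty and the output is a continuum of data, so one could expect each new latent variable to lower the optimal value a little.

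We show that the functional selects a finite order by itself. At every critical point, up to a rotation, the latent variables beyond a certain number are exactly zero, and this number does not depend on how many were offered (Theorem 4.2). It obeys a cube-root law, which global minima attain up to a universal factor (Theorem 4.4). They attain it only through very large hidden trajectories: the order of a non-explosive global minimum is polylogarithmic (Theorem 5.3). The output need not come from a linear system.

In system identification, low order is usually enforced by a dedicated term, such as the nuclear norm of a Hankel matrix [4, 5]. Quadratic penalties on the two factors of a matrix product also amount to a nuclear norm [12], but here the trajectory involves all the powers of one matrix. For feedforward networks with quadratic penalties, [8] proves that the optimal value stops depending on the width beyond a threshold quadratic in the number of samples, which gives no bound for a continuum of data. In [15] the weights at critical points are shown to be approximately of low rank. The closest observation we know is due to Qian and Pehlevan [11]. They argue heuristically that, for chains of neurons in a memory task, a Frobenius penalty grows as the cube of the length and so leads to a finite optimal length. Our upper bound is proved for the exact order, over all matrices and at all critical points. We are not aware of an earlier bound of this kind. The classical tools that we use are credited where they appear.

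## 2. The model

We start from a base model with state in $\mathbb R^n$, input $v\in L^2(0,T;\mathbb R^d)$ and output $y\in L^2(0,T;\mathbb R^p)$. As in [1], we are given matrices $C\neq0$ and $G$, positive definite covariances $Q,R,\Pi_0$, priors $A_0,B_0,x_0$, and parameters $\alpha,\beta>0$.

We add $k$ latent variables and set $N=n+k$ and $\mathcal N=\{0\}\times\mathbb R^k\subset\mathbb R^N$. We extend $A_0,B_0,C,G,x_0$ by zeros, and take $\Pi=\Pi_0\oplus\kappa I_k$ for a fixed $\kappa>0$. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the $L^2(0,T)$ norm of a function or the norm of an operator. For $Z=(A,B,x(.),w(.))$, with $x\in H^1(0,T;\mathbb R^N)$ and $w\in L^2$, the functional of [1] reads

$$
\begin{aligned}
J_k(Z)={}&\frac\alpha2\big(|A-A_0|^2+|B-B_0|^2\big)+\frac\beta2\|\dot x-Ax-Bv-Gw\|^2\\
&+\frac12|\Pi^{-1/2}(x(0)-x_0)|^2+\frac12\|Q^{-1/2}w\|^2+\frac12\|R^{-1/2}(y-Cx)\|^2 .
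\end{aligned}\tag{2.1}
$$

For finite $k$ it attains its infimum [1, Proposition 4.1]. We also allow $k=\infty$, with $\ell^2$ in place of $\mathbb R^k$ and Hilbert–Schmidt operators $A,B$. The value of (2.1) is unchanged by an orthogonal change of basis in $\mathcal N$, and by padding $Z$ with zeros.

The *order* of $Z$ is the number of added variables that it really uses,

$$
r(Z)=\dim\{u\cdot x(.)\;:\;u\in\mathcal N\}.
$$

We call $\frac12\|R^{-1/2}y\|^2$ the *energy* of the output. Let $r^*(E)$ be the supremum of $r(Z)$ over all $k$, all outputs of energy at most $E$, and all global minima $Z$ of $J_k$.

The letter $c$ denotes positive constants that may change from line to line. They depend only on $T,\alpha,\beta,\kappa,v$ and the base model, and *never on $k$, $y$, $Z$ or $E$*. If $J_k(Z)\le E$ and $E\ge2$, then (2.1) gives

$$
|A|\le|A_0|+\sqrt{2E/\alpha},\qquad |x(0)|+\|\dot x-Ax\|+\|y-Cx\|+\|\eta\|\le c\sqrt E,\tag{2.2}
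$$

where $\eta=\dot x-Ax-Bv-Gw$ is the model error. For an output of energy at most $E$, we have $\inf J_k\le J_k(0)\le E+c$. Note that (2.2) bounds $\|x\|$ only through a factor $e^{T\|A\|}$. This is the main difficulty in what follows.

## 3. Necessary condition and an eigenvalue problem

Let $Z$ be a critical point of $J_k$ and let $q=-\beta\eta$. Setting to zero the gradient computed in [1, Proposition 4.2], whose derivation also applies to $k=\infty$, we get $w=-QG^*q$ and

$$
\begin{aligned}
\dot x&=Ax+Bv-(GQG^*+I/\beta)q,& x(0)&=x_0-\Pi q(0),\\
-\dot q&=A^*q-C^*R^{-1}(y-Cx),& q(T)&=0,
\end{aligned}\tag{3.1}
$$

$$
\alpha(A-A_0)=-\int_0^Tqx^*dt,\qquad \alpha(B-B_0)=-\int_0^Tqv^*dt.\tag{3.2}
$$

We view the trajectories as Hilbert–Schmidt operators with values in $L^2(0,T)$, by setting $Xu=u\cdot x(.)$, $Yu=u\cdot q(.)$ and $Ub=b\cdot v(.)$. Let $Vf(t)=\int_0^tf\,ds$, so that $V^*f(t)=\int_t^Tf\,ds$. We introduce the compact positive semidefinite operators

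$$
\Gamma=\kappa\,\mathbf 1\otimes\mathbf 1+V\Big(\frac I\beta+\frac{XX^*+UU^*}\alpha\Big)V^*,\qquad H=Y^*\Gamma Y,\tag{3.3}
$$

where $\mathbf 1$ is the constant function. Thus $\Gamma$ acts on $L^2(0,T)$, and $H$ is an $N\times N$ matrix.

**Proposition 3.1.** *Let $Z$ be a critical point of $J_k$ and let $u\in\mathcal N$.*

1. *We have $Xu=0$ if and only if $Au=0$. In that case also $A^*u=0$ and $B^*u=0$.*
2. *We have $HAu=\alpha Au$. Consequently $r(Z)\le\dim\ker(H-\alpha I)$.*
3. *We have $|A^*u|\le|Au|$.*

*Proof.* The matrices $A_0,A_0^*,B_0^*,C,G^*$ vanish on $\mathcal N$. Hence (3.1) and (3.2) give

$$
\alpha Au=-Y^*Xu,\qquad\alpha A^*u=-X^*Yu,\qquad\alpha B^*u=-U^*Yu,\tag{3.4}
$$

$$
Yu=V^*YAu,\qquad \frac d{dt}Xu=XA^*u+UB^*u-\frac{Yu}\beta,\qquad (Xu)(0)=-\kappa(Yu)(0).\tag{3.5}
$$

Substituting (3.4) in (3.5) and integrating, we find $Xu=-\Gamma YAu$. Together with the first identity of (3.4), this proves the equivalence in (1) and the equality $HAu=\alpha Au$. If $Au=0$, then $Yu=0$ by (3.5), and $A^*u$ and $B^*u$ vanish by (3.4). Finally $r(Z)=\dim X\mathcal N=\dim A\mathcal N$, which completes (2).

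For (3), we integrate the derivative of the product $(Xu)(Yu)$ over $[0,T]$. By (3.4) and (3.5),

$$
\alpha\big(|Au|^2-|A^*u|^2\big)=\alpha|B^*u|^2+\frac1\beta\|Yu\|^2+\kappa\,(Yu)(0)^2\ge0.\qquad\blacksquare
$$

By (1), after a rotation of $\mathcal N$, a critical point is a model with $r(Z)$ added variables, padded with zeros. The identity behind (3) is a variant, with model error, of the balance condition for realizations of minimal norm [7, 10].

**Remark 3.2** (Relation with alternating minimization). The limit points of the algorithm of [1] are critical points [1, Theorem 5.1], and the proof applies to any initialization. If the algorithm starts at $(A_0,B_0)$, the added variables remain zero, because each step has a unique solution and is symmetric under their change of sign.

The matrix $H$ tells when to activate one. Add to a critical point a variable $z=z_0+V(Xb+Ub'+\eta')$, which enters the former dynamics through a column $a$. The functional changes by

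$$
\frac\alpha2\big(|a|^2+|b|^2+|b'|^2\big)+\frac{z_0^2}{2\kappa}+\frac\beta2\|\eta'\|^2+\langle Ya,z\rangle+\frac\beta2|a|^2\|z\|^2 .
$$

The last term is quartic. The minimum of the others over $(z_0,b,b',\eta')$ is $\frac12(\alpha|a|^2-Ha\cdot a)$. So a new variable lowers the functional at second order exactly when $\|H\|>\alpha$. This parallels the rank-increase test of low-rank semidefinite optimization [9].

## 4. A cube-root law for the order

We write $s_1\ge s_2\ge\dots$ for singular values, completed by zeros. We use the inequalities of Fan and Horn for compact operators [6, Chapter II],

$$
s_{i+j-1}(K+K')\le s_i(K)+s_j(K'),\qquad s_{i+j-1}(KK')\le s_i(K)s_j(K'),\tag{4.1}
$$

$$
\prod_{j\le m}s_j(KK')\le\prod_{j\le m}s_j(K)s_j(K'),\tag{4.2}
$$

and the classical values $s_j(V)=T/(\pi(j-\frac12))$.

The operators $X$ and $Y$ solve equations of Sylvester type. Singular values of such solutions are known to decay when the coefficients have separated spectral sets [2]. We have no such separation here, and use the Frobenius norm instead.

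**Proposition 4.1.** *Let $K:\mathbb R^N\to L^2(0,T)$ be compact and satisfy $K=VKA^*+F$ or $K=V^*KA+F$. Let $m\ge1$ be an integer with $m^{3/2}\ge4T|A|$. Then $s_m(K)\le2\|F\|$. If $F$ has rank at most $p$, then also $s_{m+p}(K)\le2^{1-m/p}\|F\|$.*

*Proof.* Concavity of the logarithm gives $\prod_{j\le m}(j-\frac12)\ge(m/e)^m$ and $\prod_{j\le m}s_j(A)\le(|A|/\sqrt m)^m$. Write $\sigma_j=s_j(K)$. By (4.2),

$$
\prod_{j\le m}s_j(K-F)\le\Big(\frac{eT|A|}{\pi m^{3/2}}\Big)^m\prod_{j\le m}\sigma_j\le4^{-m}\prod_{j\le m}\sigma_j .\tag{4.3}
$$

Let $i$ be the number of indices $j\le m$ with $\sigma_j>2\|F\|$. For these indices, $s_j(K-F)\ge\sigma_j/2$ by (4.1). Thus $i=m$ would contradict (4.3), and so $\sigma_m\le\sigma_{i+1}\le2\|F\|$.

If $F$ has rank at most $p$, then (4.1) also gives $s_j(K-F)\ge\sigma_{j+p}$. We may assume $\sigma_{m+p}>0$. Using this second bound for $j>i$, the product telescopes:

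$$
4^{-m}\ge2^{-i}\prod_{j=i+1}^m\frac{\sigma_{j+p}}{\sigma_j}=2^{-i}\prod_{j=1}^p\frac{\sigma_{m+j}}{\sigma_{i+j}}\ge2^{-m}\Big(\frac{\sigma_{m+p}}{2\|F\|}\Big)^p .\qquad\blacksquare
$$

**Theorem 4.2.** *Let $k\le\infty$ and $E\ge2$. Every critical point $Z$ of $J_k$ with $J_k(Z)\le E$ satisfies*

$$
r(Z)\le p+2\max\big\{(4T|A|)^{2/3},\;p\log_2(cE)\big\}.\tag{4.4}
$$

*Proof.* Integrating the equations for $x$ and $q$, we have $X=VXA^*+F_X$ and $Y=V^*YA+F_Y$, with

$$
F_Xu=u\cdot\big(x(0)+V(\dot x-Ax)\big),\qquad F_Yu=-V^*\big(Cu\cdot R^{-1}(y-Cx)\big).
$$

Both operators have norm at most $c\sqrt E$ by (2.2), and $F_Y$ has rank at most $p$. Let $m\ge1$ be an integer with $m^{3/2}\ge4T|A|$. Proposition 4.1 yields

$$
s_m(X)\le c\sqrt E,\qquad s_{m+p}(Y)\le c\sqrt E\,2^{-m/p}.
$$

By (3.3) and (4.1), the first bound gives $s_m(\Gamma)\le cE$. Therefore

$$
s_{2m+p-1}(H)=s_{2m+p-1}(\Gamma^{1/2}Y)^2\le s_m(\Gamma)\,s_{m+p}(Y)^2\le cE^24^{-m/p}.
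$$

Take for $m$ the ceiling of the maximum in (4.4), with a large enough constant there. The right-hand side is then less than $\alpha$. So $\alpha$ has multiplicity at most $2m+p-2$ as an eigenvalue of $H$, and Proposition 3.1 concludes the proof. $\blacksquare$

In particular $r^*(E)$ is finite. For an output of energy at most $E$, the nonincreasing sequence $\min J_k$ is constant for $k\ge r^*(E)$. Since $J_\infty$ is continuous and the padded finite-dimensional points are dense, $J_\infty$ attains the same minimum.

To show that (4.4) is sharp, we need to know that a model of low order cannot concentrate its output on a short interval. The next estimate is a version, with forcing, of the Nikolskii-type inequalities for exponential sums (see [3]).

**Proposition 4.3.** *Let $N<\infty$ and $\dot x=Ax+f$ in $\mathbb R^N$, with $f\in L^2$. For all $\mu>0$, $u\in\mathbb R^N$ and $t\in[0,T]$,*

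$$
|u\cdot x(t)|^2\le\Big(2\sqrt N\,|A|+\sqrt{N/\mu}\,\|f\|+\frac{|x(0)|^2}\mu\Big)\big(\|u\cdot x\|^2+\mu|u|^2\big).\tag{4.5}
$$

*Proof.* Fix $t$, and set $S=\int_0^txx^*ds$ and $M=S+\mu I$. Then

$$
M^{-1}x(t)\cdot x(t)=M^{-1}x(0)\cdot x(0)+2\operatorname{tr}(ASM^{-1})+2\int_0^tM^{-1}x\cdot f\,ds .
$$

We have $|SM^{-1}|\le\sqrt N$ and $\int_0^t|M^{-1}x|^2ds=\operatorname{tr}(SM^{-2})\le N/(4\mu)$. So the left-hand side is at most the first factor in (4.5). We conclude with $|u\cdot x(t)|^2\le(M^{-1}x(t)\cdot x(t))(Mu\cdot u)$. $\blacksquare$

Our first main result determines the growth of $r^*$. We have not tried to optimize the two constants.

**Theorem 4.4.** *For all sufficiently large $E$,*

$$
10^{-4}\Big(\frac{T^2E}\alpha\Big)^{1/3}\le r^*(E)\le7\Big(\frac{T^2E}\alpha\Big)^{1/3}.
$$

*Moreover, there is an output of energy $E$ for which the order of every global minimum of $J_k$, for every $k\ge(T^2E/\alpha)^{1/3}$, satisfies the lower bound.*

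*Proof.* The upper bound follows from (4.4) and (2.2) at level $E+c$, since $2\cdot4^{2/3}\cdot2^{1/3}=2^{8/3}<7$. For the lower bound, we set

$$
m=\Big\lfloor\frac1{20}\Big(\frac{T^2E}\alpha\Big)^{1/3}\Big\rfloor,\qquad\rho=\frac{5m}T,\qquad\tau=\frac1{2\rho m}.
$$

All the terms $o(1)$ below refer to $E\to\infty$ and are uniform in $k$.

*Construction of the output.* Let $L_j(z)=\sum_i\binom ji(-z)^i/i!$ be the Laguerre polynomials. The functions $e^{-z/2}L_j(z)$ are orthonormal on $(0,\infty)$ and bounded by $1$ in absolute value there, and $L_j'=-\sum_{i<j}L_i$ [14, Section 5.1 and (7.21.3)]. We put

$$
\Theta(z)=\sum_{j<m}L_j(z)=\sum_{i<m}\binom m{i+1}\frac{(-z)^i}{i!},\qquad\varphi(z)=e^{-z/2}\Theta(z).
$$

Then $\int_0^\infty\varphi^2dz=m$, $\varphi(0)=m$ and $|\varphi'|\le\sum_{j<m}(j+\frac12)=m^2/2$. It follows that

$$
\int_0^{1/m}\varphi^2dz\ge\frac m4=\frac14\int_0^\infty\varphi^2dz.\tag{4.6}
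$$

For $z\ge0$ we also have $|\Theta^{(j)}(z)|\le2^m\sum_{i<m}z^i/i!\le8^me^{z/4}$. With $z=2\rho(T-t)$, the functions $\xi_j(t)=e^{-z/2}\Theta^{(j)}(z)$ therefore satisfy

$$
\dot\xi_j=\rho\xi_j-2\rho\xi_{j+1},\qquad\xi_m=0,\qquad|\xi_j(0)|\le8^me^{-5m/2}\le(2/3)^m.\tag{4.7}
$$

Choose a unit vector $e_0\in\mathbb R^n\times\{0\}$ with $Ce_0\ne0$, and orthonormal vectors $e_1,\dots,e_{m-1}\in\mathcal N$. Set $\bar x=\gamma\sum_{j<m}\xi_je_j$ and $y=C\bar x=\gamma\xi_0Ce_0$, where $\gamma>0$ is chosen so that $y$ has energy $E$. By (4.6), at least a quarter of this energy lies in $[T-\tau,T]$. Also $\|\xi_0\|^2\ge T/40$, so that $\gamma^2\le cE$.

*A competitor.* By (4.7), $\bar x(0)\to0$, and $\dot{\bar x}=\bar A\bar x$ for a matrix with $|\bar A|^2\le5m\rho^2$. Hence, for large $E$,

$$
\min J_k\le J_k(\bar A,0,\bar x,0)\le(1+o(1))\frac\alpha2\,5m\rho^2\le(1+o(1))\frac E{128}\le\frac E{100}.
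$$

Let $Z$ be a global minimum and let $g=R^{-1/2}Cx$. We obtain $|A|\le(1+o(1))\rho\sqrt{5m}$ and $\|g-R^{-1/2}y\|\le\frac1{10}\sqrt{2E}$. Consequently

$$
\|g\|\le\tfrac{11}{10}\sqrt{2E},\qquad\|g\|_{L^2(T-\tau,T)}\ge\tfrac4{10}\sqrt{2E}.\tag{4.8}
$$

*Conclusion.* By Proposition 3.1, we may delete the unused variables and assume $N=n+r(Z)$. We apply (4.5) with $\mu=E^{3/4}$ and sum over the rows $u$ of $R^{-1/2}C$. Since $\rho\sqrt m$ is of order $\sqrt E$, the terms containing $\mu$ are negligible by (2.2). We get

$$
\sup_t|g(t)|^2\le(2+o(1))\,\rho\sqrt{5mN}\cdot\tfrac{121}{100}\cdot2E .
$$

Multiplying by $\tau$ and comparing with (4.8) gives $16\le(121+o(1))\sqrt{5N/m}$. For large $E$ this implies $r(Z)\ge m/300-n\ge10^{-4}(T^2E/\alpha)^{1/3}$. $\blacksquare$

## 5. Order of the non-explosive minima

The competitor (4.7) is strongly unstable. We now show that a global minimum of high order must have a very large trajectory. The proof relies on the finite parameter $\beta$ of [1], which allows a model error in every coordinate. A short chain of variables can amplify a tiny model error into any prescribed slow signal, and can thereby replace a long list of slow modes.

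In this section $Z$ is a global minimum of $J_k$ for an output of energy at most $E$, with $E\ge2$. By Theorem 4.2 we may assume $k<\infty$. We set

$$
\Lambda=E+\|x\|,\qquad\nu=3n+2d+2,\qquad\ell=\lceil c_*\log\Lambda\rceil .
$$

We will meet finitely many quantities $\Lambda^c2^{-\ell}$, whose exponents $c$ do not depend on $c_*$. We fix the constant $c_*$ so large that they are all less than $\min(1,\alpha)$.

Let $M=\int_0^Txx^*dt+\frac\alpha\beta I$. Its condition number $\chi$ is at most $\Lambda^c$. By (3.1) and (3.2),

$$
\int_0^T\dot xx^*dt=AM+B\int_0^Tvx^*dt+\Big(\alpha GQG^*(A-A_0)-\frac\alpha\beta A_0\Big).
$$

The last two terms have rank at most $d$ and $n$ respectively. The left-hand side plus its transpose equals $x(T)x(T)^*-x(0)x(0)^*$. Hence $AM+MA^*$ has rank at most $2(n+d+1)$, and so has $A-\tilde A$, where

$$
\tilde A=\tfrac12\big(A-MA^*M^{-1}\big).
$$

The matrix $M^{-1/2}\tilde AM^{1/2}$ is skew-symmetric, and $\|\tilde A\|\le\chi\|A\|\le\Lambda^c$.

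Let $\omega_1\ge\dots\ge\omega_N$ be the moduli of the eigenvalues of $\tilde A$. For $\Omega\ge1$, let $m(\Omega)$ be the number of $\omega_j>\Omega$. Let $W_0$ be the real spectral subspace of $\tilde A$ for the eigenvalues of modulus at most $\Omega$, and set

$$
W_j=\big\{u\in W_0:\ \tilde A^iu\in\mathcal N\cap\ker(A-\tilde A)\ \text{ for }0\le i<j\big\}.
$$

These subspaces decrease, and each step lowers the dimension by at most $\nu$. Since $A^j=\tilde A^j$ on $W_j$, we have

$$
W_1\subset\mathcal N,\qquad AW_{j+1}\subset W_j,\qquad\operatorname{codim}W_j\le m(\Omega)+\nu j,\tag{5.1}
$$

$$
|A^ju|\le\sqrt\chi\,\Omega^j|u|\quad\text{for }u\in W_j.\tag{5.2}
$$

We first remove the condition number from (5.2), by a classical argument on hyponormal operators [13].

**Proposition 5.1.** *For $u\in W_\ell$ we have $|Au|\le2\Omega|u|$.*

*Proof.* Let $a_i=|A^iu|$, and assume $a_1>0$. For $1\le i<\ell$ the vector $A^iu$ lies in $\mathcal N$. Proposition 3.1(3) then gives $a_i^2=A^{i-1}u\cdot A^*A^iu\le a_{i-1}a_{i+1}$. So the ratios $a_{i+1}/a_i$ are nondecreasing, and $(a_1/a_0)^\ell\le a_\ell/a_0\le\sqrt\chi\,\Omega^\ell\le(2\Omega)^\ell$. $\blacksquare$

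The next step is the one that uses global minimality.

**Proposition 5.2.** *Let $P$ be the orthogonal projection on $W=W_{2\ell+1}$. Then $|AP|^2\le c\,\ell\,\Omega^2$, with $c$ independent of $\Omega\ge1$.*

*Proof.* The claim is clear if $\Omega>|A|$, and it follows from Proposition 5.1 if $\dim W<\nu\ell$. We thus assume $\Omega\le|A|\le\Lambda^c$ and $\dim W\ge\nu\ell$. We will delete the dynamics on $W$ and reuse its coordinates.

With $P'=I-P$ and $A'=P'AP'$, we have

$$
\frac d{dt}P'x=A'P'x+h+P'Bv+Gw+P'\eta,\qquad h=P'APx .\tag{5.3}
$$

Here $\|h\|\le\Lambda^c$, and $h$ takes its values in $D=W_{2\ell}\cap W^\perp$, which has dimension at most $\nu$. By (5.1), Proposition 5.1 and induction,

$$
A'^{\,j}u\in W_{2\ell-j}\cap W^\perp,\qquad|A'^{\,j}u|\le(2\Omega)^j|u|\qquad(u\in D,\ 0\le j\le\ell).\tag{5.4}
$$

*Splitting of $h$.* Let $\lambda=16\Omega$, and let $g=\mathcal Lf$ be the solution of $\dot g=\lambda(f-g)$, $g(0)=0$. The identity $\|f\|^2=\|g\|^2+\|f-g\|^2+|g(T)|^2/\lambda$ shows that $\mathcal L$ and $I-\mathcal L$ are contractions. Moreover $\mathcal L$ commutes with $V$, and $V(I-\mathcal L)=\mathcal L/\lambda$. Expanding $I=(\mathcal L+(I-\mathcal L))^{2\ell}$ by the binomial formula, we obtain polynomials $\Phi,\Psi$ in $\mathcal L$, of norm at most $4^\ell$, such that

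$$
h=h_0+h_1,\qquad h_0=\mathcal L^\ell\Phi h,\qquad h_1=(I-\mathcal L)^\ell\Psi h .
$$

Both parts take their values in $D$, and $\|V^\ell h_1\|\le(4/\lambda)^\ell\|h\|$.

*The fast part is absorbed.* Let $\zeta=\sum_{j=0}^{\ell-1}A'^{\,j}V^{j+1}h_1$. Then $\zeta(0)=0$. By (5.4), $\zeta$ takes its values in $\mathcal N\cap W^\perp$, and

$$
\dot\zeta=A'\zeta+h_1-\eta_1,\qquad\eta_1=A'^{\,\ell}V^\ell h_1,\qquad\|\eta_1\|\le2^{-\ell}\|h\|.\tag{5.5}
$$

*The slow part is produced by a chain.* Let $z_j=8^{-j}\mathcal L^{\ell-j}\Phi h$ for $0\le j\le\ell$. Then $z_0=h_0$, $\|z_\ell\|\le2^{-\ell}\|h\|$, and

$$
\dot z_j=-\lambda z_j+8\lambda z_{j+1},\qquad z_j(0)=0\qquad(0\le j<\ell).\tag{5.6}
$$

We embed $D^\ell$ isometrically in $W$, and view $z=(z_0,\dots,z_{\ell-1})$ as a trajectory in $W$. The term $8\lambda z_\ell$ in the last equation is counted as a model error $\eta_2$.

*Comparison.* Set $\hat x=P'x-\zeta+z$. Let $A''=A''P$ be the matrix that contains the coefficients of (5.6) and sends the component $z_0$ to $D\subset W^\perp$, with all other entries zero. Then $|A''|^2\le\nu(1+65\ell\lambda^2)$. By (5.3), (5.5) and (5.6), the point

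$$
\hat Z=(A'+A'',\,P'B,\,\hat x,\,w)
$$

has model error $P'\eta+\eta_1+\eta_2$, with $\|\eta_1+\eta_2\|\le\Lambda^c2^{-\ell}$. By (2.2) and the choice of $\ell$, the term in $\beta$ of (2.1) increases by at most $1$.

Since $W\subset\mathcal N$, we have $C\hat x=Cx$, and the terms in $P'B$ and $\hat x(0)=P'x(0)$ do not increase. Finally $A_0P=PA_0=0$, so

$$
|A'+A''-A_0|^2=|P'(A-A_0)P'|^2+|A''|^2\le|A-A_0|^2-|AP|^2+|A''|^2 .
$$

The inequality $J_k(Z)\le J_k(\hat Z)$ now yields $|AP|^2\le|A''|^2+2/\alpha\le c\,\ell\,\Omega^2$. $\blacksquare$

Our second main result follows by using Proposition 5.2 at all the frequencies $\omega_j$.

**Theorem 5.3.** *Let $k\le\infty$ and $E\ge2$. For an output of energy at most $E$, every global minimum $Z$ of $J_k$ satisfies*

$$
r(Z)\le c\,\log E\;\log\big(E+\|x\|\big).\tag{5.7}
$$

*Proof.* We have $s_j(AP)\le|AP|/\sqrt j$, and $AP'$ has rank at most $m(\Omega)+3\nu\ell$. By Proposition 5.2 and (4.1), there is an integer $b\le c\ell$, independent of $\Omega$, such that

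$$
s_{m(\Omega)+b}(A)\le\Omega/2\qquad\text{for all }\Omega\ge1 .
$$

Let $m=m(1)$. For $j\le m$ we take $\Omega=\omega_j$, so that $m(\Omega)<j$. Since $A-\tilde A$ has rank at most $\nu$,

$$
s_{j+b+\nu}(\tilde A)\le s_{j+b}(A)\le\omega_j/2 .
$$

The first $\nu$ singular values of $\tilde A$ are at most $\Lambda^c$, and the next $b$ are at most $\|A\|\le E^c$. If $m>b+\nu$, Weyl's inequality [6, Chapter II], which is the first inequality below, gives

$$
\prod_{j\le m}\omega_j\le\prod_{j\le m}s_j(\tilde A)\le\Lambda^{c\nu}E^{cb}\prod_{j\le m-b-\nu}\frac{\omega_j}2 .
$$

As $\omega_j>1$ for $j\le m$, we deduce $2^{m-b-\nu}\le\Lambda^{c\nu}E^{cb}$. So in all cases $m\le c\,\ell\log E$.

We now take $\Omega=1$ and $0\neq u\in W_\ell$. Iterating the first identity of (3.5) gives $Yu=(V^*)^\ell YA^\ell u$. We have $\|V^\ell\|\le T^\ell/\ell!\le e^{2T}2^{-\ell}$, $\|Y\|\le\beta\|\eta\|\le\Lambda^c$ and $\|\Gamma\|\le\Lambda^c$. With (5.2), this yields

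$$
Hu\cdot u\le\Lambda^c2^{-\ell}|u|^2<\alpha|u|^2 .
$$

Thus $W_\ell\cap\ker(H-\alpha I)=\{0\}$. By Proposition 3.1 and (5.1), $r(Z)\le m+\nu\ell\le c\log E\log\Lambda$. $\blacksquare$

**Remark 5.4** (Low order or explosion). By (2.2) and the variation of constants formula, $\|x\|\le c\sqrt E\,\sup_{t\le T}\|e^{tA}\|$. So if the identified dynamics satisfies $\|e^{tA}\|\le E^a$ on $[0,T]$, its order is at most $c(1+a)\log^2E$. Conversely, all the minima in the second part of Theorem 4.4 satisfy $\log\|x\|\ge E^{1/3}/(c\log E)$ for large $E$. The bound (5.7) involves the minimum itself, and we do not characterize the outputs whose minima are non-explosive. We also do not know whether the exponent $2$ of the logarithm is optimal.
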